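# Common solutions of subproblems of convex vector equilibrium problems: an exponential selection theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a vector equilibrium problem on a compact convex subset of $\mathbb R^d$, governed by a continuous bifunction with $n\ge d+1$ components which are convex in the second argument. Its weak solution set is the union of the solution sets of its subproblems. We study how much these sets must overlap. We prove that some point is a weak solution of a proportion at least $(e/\pi)^{d+1}(d+1)!/(d+1)^{d+1}>\pi^{-(d+1)}$ of the subproblems with $d+1$ criteria. This is optimal up to the factor $(e/\pi)^{d+1}$. The same bound holds in Bárány's first selection lemma and in Gromov's topological overlap theorem, where the earlier lower bounds known to us decay like $d^{-(1+o(1))d}$. We also show that the least $k$ for which some point is guaranteed to solve half of the subproblems with $k$ criteria has order $d\log d$.

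**Keywords** Vector equilibrium problem · Multi-criteria optimization · Decomposition · First selection lemma · Topological overlap

## 1 Introduction

Equilibrium problems provide a common model for optimization problems, variational inequalities and noncooperative games (Blum and Oettli 1994). When the governing bifunction has several scalar components, called criteria, every selection of criteria defines a subproblem. Extending a theorem of Lowe et al. (1984), Popovici (2017) proved that under convexity assumptions the weak solutions of the whole problem are exactly the proper solutions of its subproblems. In $\mathbb R^d$, Helly's theorem shows that subproblems with at most $d+1$ criteria suffice (cf. Ward 1989).

This decomposition does not say whether different subproblems agree. Suppose that a decision must be taken before it is known which $k$ criteria will be used to judge it. Is there a decision which solves many of the possible subproblems, however numerous the criteria are?

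We consider problems on compact convex subsets of $\mathbb R^d$ whose bifunctions are continuous and componentwise convex in the second argument. Let $c(d,k)$ be the largest number such that, in every such problem with at least $k$ criteria, some point is a weak solution of a proportion at least $c(d,k)$ of the subproblems with $k$ criteria.

One special case has a long history. If the criteria are squared distances to given points, then the weak solution set of a subproblem is the convex hull of the selected points. For $k=d+1$ we are thus looking for a point in many simplices.

- Boros and Füredi (1984) obtained the proportion $2/9$ in the plane, and Bárány (1982) obtained $(d+1)^{-d}$ in $\mathbb R^d$, asymptotically in the number of points. This is the *first selection lemma*.
- Gromov (2010) raised the constant to $2d/((d+1)!\,(d+1))$ and extended the lemma to continuous images of a simplex. See also Karasev (2012).
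- The refinements by Matoušek and Wagner (2014) and Král' et al. (2012) remain of the form $d^{-(1+o(1))d}$.
- The upper bound of Bukh et al. (2010) is $(d+1)!/(d+1)^{d+1}=e^{-(1+o(1))d}$.

These results leave open whether the optimal constant decays exponentially or faster. We show that it decays exponentially, for equilibrium problems as well as for point sets and continuous maps. Put

$$\beta_d:=\Big(\frac e\pi\Big)^{d+1}\frac{(d+1)!}{(d+1)^{d+1}}\ \ge\ \frac{\sqrt{2\pi(d+1)}}{\pi^{d+1}},$$

where the inequality is Stirling's. We prove that $c(d,k)=0$ for $k\le d$, whereas

$$\beta_d\le c(d,d+1)\le\frac{(d+1)!}{(d+1)^{d+1}}\qquad\text{and}\qquad c(d,k)\ge 1-2k\,e^{-k/(40d)}.\tag{1}$$

Together with an example, the last inequality shows that the least $k$ with $c(d,k)\ge 1/2$ has order $d\log d$. For point sets, the centerpoint theorem and the estimate of Hayakawa et al. (2023) give $O(d^2)$. We do not determine the exact value of $c(d,d+1)$.

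The bound $\beta_d$ is obtained by counting Tverberg-type partitions of a large random sample of criteria. The topological setting goes back to Bárány et al. (1981) and Vučić and Živaljević (1993). Its combination with a fixed point problem through a relative Euler class follows Karasev (2008). The preprint arXiv:2612.22686 counts Tverberg partitions by a rank argument for odd primes. This suggested Lemma 5 below, which we prove in full but for which we claim no priority. Our contribution in this part is the passage from such counts to selection theorems.

Section 2 reduces equilibrium problems to families of vector fields. Section 3 contains the counting lemma, and Sect. 4 contains two selection theorems for zeros of vector fields. In Sect. 5 we prove (1) and derive its consequences.

## 2 Vector equilibrium problems and their subproblems

Let $d,n\ge1$ and $I_n:=\{1,\dots,n\}$. We denote unit coordinate vectors by $e_i$, the simplex of probability vectors in $\mathbb R^n$ by $\Delta$, and its face spanned by a nonempty set $I\subseteq I_n$ by $\Delta_I$. For $\mu\in\Delta$, the symbol $I(\mu,k)$ stands for the random set $\{i_1,\dots,i_k\}$, where the indices are independent and have distribution $\mu$.

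By a *convex vector equilibrium problem in $\mathbb R^d$* we mean a nonempty compact convex set $D\subseteq\mathbb R^d$ together with a continuous bifunction $f=(f_1,\dots,f_n):D\times D\to\mathbb R^n$ such that, for every $x\in D$, we have $f(x,x)=0$ and all functions $f_i(x,\cdot)$ are convex. No monotonicity is assumed. Multi-criteria minimization of $(\varphi_1,\dots,\varphi_n)$ corresponds to $f_i(x,y)=\varphi_i(y)-\varphi_i(x)$.

The set of weak solutions of the subproblem governed by $f_I:=(f_i)_{i\in I}$ is

$$\text{w-eq}(D\mid f_I):=\{x\in D\mid \nexists\,y\in D\text{ such that }f_i(x,y)<0\text{ for all }i\in I\}.$$

Clearly

$$\text{w-eq}(D\mid f_J)\subseteq\text{w-eq}(D\mid f_I)\quad\text{whenever }\emptyset\ne J\subseteq I.\tag{2}$$

By Corollary 3 of Popovici (2017), a point belongs to $\text{w-eq}(D\mid f_I)$ if and only if it is a proper solution, in the sense of Geoffrion, for some $f_J$ with $\emptyset\neq J\subseteq I$. All our results can therefore be read in terms of proper solutions.

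**Lemma 1** *Given finitely many continuous nonnegative functions on a compact space, there is $\eta>0$ with the following property: if some of these functions are all at most $\eta$ at one point, then they have a common zero.*

*Proof* For each subfamily without a common zero, the maximum of its members has a positive minimum. Take $\eta$ smaller than all these minima. □

From now on, $B$ denotes a closed ball of positive radius centered at the origin of $\mathbb R^d$. A continuous map $G:B\to\mathbb R^d$ is called an *outward field* if $\langle G(z),z\rangle>0$ for all $z\in\partial B$.

**Lemma 2** *For every convex vector equilibrium problem in $\mathbb R^d$ there are a ball $B$ and outward fields $G_1,\dots,G_n$ on $B$ with the following property. For each $z\in B$ there is $x\in D$ such that, for all nonempty $I\subseteq I_n$,*

$$0\in\operatorname{conv}\{G_i(z)\mid i\in I\}\ \Longrightarrow\ x\in\text{w-eq}(D\mid f_I).$$

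*Proof* The function $h_I(x):=-\min_{y\in D}\max_{i\in I}f_i(x,y)$ is continuous and nonnegative, and its zero set is $\text{w-eq}(D\mid f_I)$. Choose $\eta$ for these functions by Lemma 1.

Fix $i$ and $x_0\in D$. The continuous convex function $f_i(x_0,\cdot)$ is the supremum of its affine minorants. Hence there is $q\in\mathbb R^d$ with $f_i(x_0,y)\ge\langle q,y-x_0\rangle-\eta/2$ for all $y\in D$. By uniform continuity, $f_i(x,y)\ge\langle q,y-x\rangle-\eta$ for all $y\in D$ and all $x\in D$ near $x_0$. A partition of unity gives a continuous map $F_i:D\to\mathbb R^d$ such that

$$f_i(x,y)\ge\langle F_i(x),y-x\rangle-\eta\quad\text{for all }x,y\in D.$$

Let $P$ be the metric projection onto $D$ and put $G_i(z):=F_i(Pz)+z-Pz$. Since $G_i(z)-z$ is bounded, these fields are outward on a sufficiently large ball.

Fix $z$ and let $x':=Pz$. If $\sum_i\lambda_iG_i(z)=0$ with $\lambda\in\Delta_I$, then

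$$\sum_i\lambda_if_i(x',y)\ge\langle x'-z,y-x'\rangle-\eta\ge-\eta\quad\text{for all }y\in D,$$

so $h_I(x')\le\eta$. By the choice of $\eta$, all such functions $h_I$ have a common zero $x$. □

## 3 A counting lemma

Let $p$ be an odd prime. In this section a *module* is a finite-dimensional vector space over $\mathbb F_p$ with an action of the cyclic group $\mathbb Z_p$, whose generator is denoted by $T$. The group acts diagonally on tensor products and by conjugation on the spaces $\operatorname{Hom}(U,U')$ of linear maps. We write $U^T$ for the subspace of invariant elements of $U$, and we put

$$\nu:=1+T+\dots+T^{p-1}=(T-1)^{p-1}.$$

For $1\le j\le p$, let $J_j$ be the module of polynomial functions $\mathbb F_p\to\mathbb F_p$ of degree less than $j$, with $(T\varphi)(t)=\varphi(t+1)$. Let $J_0:=0$. We recall some standard facts (see Alperin 1986).

- Every module is a direct sum of *blocks* isomorphic to $J_1,\dots,J_p$. Each block is self-dual and has a one-dimensional space of invariants.
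- The free modules are the direct sums of copies of $J_p$. They are both projective and injective. The tensor product of a free module with any module is free.
- $J_2\otimes J_j\cong J_{j-1}\oplus J_{j+1}$ for $1\le j<p$.

We have $\nu J_j=0$ for $j<p$ and $\nu J_p=J_p^T$. Thus $\dim(U^T/\nu U)$ is the number of nonfree blocks of $U$.

Put $Z:=J_{p-1}$. Since $\sum_{t\in\mathbb F_p}t^l=0$ for $0\le l\le p-2$, this is the space of functions with sum zero. For the same reason, and by comparing dimensions, $J_{p-j}$ is the annihilator of $J_j$ under the pairing $\sum_t\varphi(t)\psi(t)$.

**Lemma 3** *For $1\le j<p$, multiplication of functions embeds $J_{p-j}$ into $\operatorname{Hom}(J_j,Z)$ as a direct summand with a free complement. Moreover, for every odd $M$, the module $Z^{\otimes M}$ is the direct sum of a copy of $Z$ and a free module.*

*Proof* The pairing above and summation over $\mathbb F_p$ give exact sequences

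$$0\to J_{p-j}\to J_p\to J_j^*\to0,$$

$$0\to\operatorname{Hom}(J_j,Z)\to\operatorname{Hom}(J_j,J_p)\to J_j^*\to0.$$

Multiplication maps the first sequence into the second and induces the identity on $J_j^*$. The middle map is injective because $1\in J_j$. It is a map between free modules, so its cokernel is free. By the snake lemma, the left map is injective and has the same cokernel, hence it splits.

For $j=p-1$ we find that $Z\otimes Z\cong\operatorname{Hom}(Z,Z)$ is the direct sum of $J_1$ and a free module. The second assertion follows by induction. □

**Lemma 4** *Let $A:=J_{(p-1)/2}$ and $M\ge1$. Then $A^{\otimes M}$ has at least $(p/\pi)^{M-1}$ nonfree blocks.*

*Proof* Define $\delta(J_j):=\sin(j\pi/p)/\sin(\pi/p)$ and extend $\delta$ additively to all modules. It vanishes on free modules. The formula for $J_2\otimes J_j$ gives $\delta(J_2\otimes U)=\delta(J_2)\delta(U)$ for every $U$. From

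$$\delta(J_{j+1}\otimes U)=\delta(J_2\otimes J_j\otimes U)-\delta(J_{j-1}\otimes U)$$

we infer by induction that $\delta$ is multiplicative on tensor products.

The largest value of $\delta$ on a block is $\delta(A)=1/(2\sin(\pi/(2p)))\ge p/\pi$. Since $\delta(A^{\otimes M})=\delta(A)^M$, there are at least $\delta(A)^{M-1}$ nonfree blocks. □

We identify $J_p^{\otimes M}$ with the space of functions $\mathbb F_p^M\to\mathbb F_p$, on which $T$ acts by adding $1$ to every coordinate of the argument. The elements of $Z^{\otimes M}$ are called *cycles*. They are the functions whose sum along every coordinate line is zero. For invariant functions $c$ and $y$, put

$$[c,y]:=\sum_{a\in\mathbb F_p^M/\mathbb Z_p}c(a)y(a).$$

**Lemma 5** *Let $M$ be odd and let $c:\mathbb F_p^M\to\mathbb F_p$ be invariant. Assume that*

1° *$[c,\nu y]=0$ for every cycle $y$;*

2° *$[c,y]\ne0$ for some invariant cycle $y$.*

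*Then $c$ is nonzero on a proportion at least $\pi^{-(M-1)}$ of $\mathbb F_p^M$.*

*Proof* By Lemma 3, $Z^{\otimes M}$ is the direct sum of a block $Z'\cong Z$ and a free module. Let $y_0$ span the invariants of $Z'$. The invariants of the free summand lie in the image of $\nu$, so 1° and 2° imply $[c,y_0]\ne0$.

Put $U:=J_{(p-1)/2}^{\otimes M}$ and $U':=J_{(p+1)/2}^{\otimes M}$, and consider the bilinear form

$$(\varphi,\psi)\mapsto[c,\varphi\psi]\quad\text{on }U^T\times(U')^T.\tag{3}$$

If $c$ is nonzero on exactly $s$ orbits, then (3) is a sum of $s$ forms of rank at most one. Its rank is therefore at most $s$.

We claim that the left kernel of (3) is contained in $\nu U$. Let $\varphi\in U^T\setminus\nu U$. In a block decomposition of $U$, the element $\varphi$ has a nonzero component in a nonfree block, and this block embeds into $Z'$. Hence there is an equivariant linear map $h:U\to Z^{\otimes M}$ with $h(\varphi)=y_0$.

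Taking tensor powers in Lemma 3, we see that $\operatorname{Hom}(U,Z^{\otimes M})$ is the direct sum of $U'$, acting by multiplication, and a free module. Since $h$ is an invariant element of this space, we have $h=\psi+\nu g$ with $\psi\in(U')^T$ and $g\in\operatorname{Hom}(U,Z^{\otimes M})$. As $\varphi$ is invariant,

$$y_0=h(\varphi)=\varphi\psi+\nu(g(\varphi)).$$

By 1°, $[c,\varphi\psi]=[c,y_0]\ne0$. This proves the claim.

Consequently $s\ge\dim(U^T/\nu U)\ge(p/\pi)^{M-1}$, by Lemma 4. There are $p^{M-1}$ orbits in all, each of size $p$. □

## 4 Selection theorems for vector fields

In our first theorem the dependence on the weights $\lambda$ need not be linear.

**Theorem 1** *Let $\Phi:B\times\Delta\to\mathbb R^d$ be continuous, and assume that $\Phi(\cdot,\lambda)$ is outward for every $\lambda\in\Delta$. For each $\mu\in\Delta$ there is $z\in B$ such that*

$$\Pr\big(0\in\Phi(z,\Delta_{I(\mu,d+1)})\big)\ge\beta_d.$$

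*Proof* Let $H(z)$ be the family of all nonempty $I\subseteq I_n$ with $0\in\Phi(z,\Delta_I)$. There are at most $2^{2^n}$ different such families. Put

$$\gamma:=\max_{z\in B}\Pr\big(I(\mu,d+1)\in H(z)\big).$$

Choose $\eta$ by Lemma 1 for the functions $z\mapsto\min_{\lambda\in\Delta_I}\|\Phi(z,\lambda)\|$. Decrease it so that $\langle\Phi(z,\lambda),z\rangle>\eta\|z\|$ on $\partial B\times\Delta$. Let $\Psi$ be a polynomial map with $\|\Psi-\Phi\|<\eta/2$ on $B\times\Delta$.

Take an odd prime $p>d$ and put

$$N:=(p-1)(d+1),\qquad M:=N+1=p(d+1)-d.$$

Note that $M$ is odd. We regard $a\in\mathbb F_p^M$ as a labeling of $I_M$, with classes $a^{-1}(j)$. Given a map $\iota:I_M\to I_n$, call $a$ *good for $\iota$* if

(i) every class has at most $d+1$ elements, and

(ii) there is $z\in B$ such that $\iota(a^{-1}(j))\in H(z)$ for all $j\in\mathbb F_p$.

In the first three steps we fix $\iota$ and show that a proportion at least $\pi^{-N}$ of the labelings are good.

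*Step 1: General position.* For $b=(b_1,\dots,b_M)\in(\mathbb R^d)^M$ with all $\|b_m\|<\eta/2$, and for a probability vector $\tau\in\mathbb R^M$, define

$$\Psi_b(z,\tau):=\Psi\Big(z,\sum_m\tau_me_{\iota(m)}\Big)+\sum_m\tau_mb_m.$$

This differs from $\Phi(z,\sum_m\tau_me_{\iota(m)})$ by less than $\eta$. In particular, $\Psi_b(\cdot,\tau)$ is outward.

Let $K_1,\dots,K_q$ be pairwise disjoint nonempty subsets of $I_M$. Consider the system

$$\Psi_b(z,\tau^j)=0,\qquad\operatorname{supp}\tau^j=K_j\qquad(j=1,\dots,q).\tag{4}$$

Any solution has $z\in\operatorname{int}B$. The $j$th equation can be solved for one vector $b_m$ with $m\in K_j$, which does not occur in the other equations. So the solutions $(z,\tau^1,\dots,\tau^q,b)$ form a smooth manifold, possibly empty, of dimension

$$dM+d-\sum_{j=1}^q(d+1-|K_j|).$$

If this dimension is less than $dM$, the projection of the manifold to the variable $b$ has measure zero. There are finitely many families $(K_j)$. We may therefore fix $b$ so that (4) is solvable only if

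$$\sum_{j=1}^q(d+1-|K_j|)\le d.\tag{5}$$

*Step 2: The test map.* Let $E$ be the join of $M$ copies of the discrete set $\mathbb F_p$. It is an $N$-dimensional, $(N-1)$-connected complex on which $\mathbb Z_p$ acts freely. Its facets $\sigma_a$ correspond to the labelings $a$, and a point of $\sigma_a$ is given by a probability vector $t\in\mathbb R^M$.

For such a point, let $t^j$ be obtained from $t$ by replacing the entries outside $a^{-1}(j)$ with zeros, and let $s_j$ be the sum of the entries of $t^j$. Define a map on $B\times E$ by

$$\Theta(z,t,a):=\Big(s_j-\frac1p,\ s_j\Psi_b(z,t^j/s_j)\Big)_{j\in\mathbb F_p},$$

where the second entry is $0$ if $s_j=0$. This is a continuous equivariant map into

$$V:=W\oplus(\mathbb R^d)^p\cong\mathbb R^d\oplus W^{d+1}.$$

Here $W\subseteq\mathbb R^p$ is the hyperplane of vectors with sum zero, and $\mathbb Z_p$ permutes the indices $j$ cyclically. The dimension of $V$ is $d+N$.

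At a zero of $\Theta$, the $p$ sets $K_j:=\operatorname{supp}t^j$ are nonempty and (4) is solvable for them. By (5), $\sum_j|K_j|\ge M$. Thus $t$ lies in the interior of its facet, $K_j=a^{-1}(j)$, and equality holds in (5). Applying (5) again with one set $K_l$ omitted gives $|K_l|\le d+1$. Hence (i) holds, and (ii) follows from the choice of $\eta$.

In particular, $\Theta$ has no zero on the boundary of any cell $B\times\sigma_a$. Orient the facets by the order of their coordinates, and let $c(a)\in\mathbb F_p$ be the Brouwer degree of $\Theta$ on $B\times\sigma_a$ with respect to $0$, reduced modulo $p$. Since $p$ is odd, the action preserves the orientation of $V$, so $c$ is invariant. We have shown that $c(a)\ne0$ only if $a$ is good.

*Step 3: The Euler class.* All cohomology has coefficients in $\mathbb F_p$. Put $\bar E:=E/\mathbb Z_p$, and let $\omega\in H^N(\bar E)$ be the Euler class of the bundle associated with $W^{d+1}$.

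The map $\Theta$ is a section of the bundle over $B\times\bar E$ associated with $V$. The degrees $c(a)$ are the values of its obstruction cocycle, which represents its relative Euler class in $H^{d+N}(B\times\bar E,\partial B\times\bar E)$.

Compare $\Theta$ with the section $\Theta_0(z,t,a):=(0,z)_{j\in\mathbb F_p}$. For both sections and all $z\in\partial B$, the sum of the $p$ components in $\mathbb R^d$ has positive inner product with $z$. So the linear homotopy between them has no zero over $\partial B\times\bar E$, and their relative Euler classes agree. Under the splitting $V\cong\mathbb R^d\oplus W^{d+1}$, the section $\Theta_0$ is $(z,0)$. Its class is the cross product of a generator of $H^d(B,\partial B)$ with $\omega$. Therefore $c$, viewed as a cellular cochain of $\bar E$, represents $\pm\omega$.

The representation $W$ is a sum of $(p-1)/2$ nontrivial complex characters. Hence the Euler class of $W^{d+1}$ in the cohomology of the group $\mathbb Z_p$ is a nonzero multiple of $u^{N/2}$, where $u$ is the polynomial generator of degree $2$. As $E$ is $(N-1)$-connected, the classifying map of $\bar E$ induces an injection on $H^N$. Thus $\omega\ne0$. On the other hand, the pullback of $\omega$ to $E$ is zero, because the pulled back bundle is trivial and has positive rank.

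The $N$-cycles of $E$ are exactly the cycles of Sect. 3. Those of $\bar E$ correspond to the invariant cycles, on which $c$ evaluates as $[c,\cdot\,]$. Under this correspondence the projection $E\to\bar E$ sends $y$ to $\nu y$. The two facts just established are therefore conditions 2° and 1° of Lemma 5. We conclude that a proportion at least $\pi^{-N}$ of the labelings are good for $\iota$.

*Step 4: Averaging.* Now let $\iota(1),\dots,\iota(M)$ be independent with distribution $\mu$. Fix a labeling satisfying (i). Since $M=p(d+1)-d$, at least $p-d$ of its classes have exactly $d+1$ elements. Their images under $\iota$ are independent copies of $I(\mu,d+1)$. Summing over the possible families $H(z)$, we see that this labeling is good with probability at most $2^{2^n}\gamma^{p-d}$.

Every labeling satisfying (i) extends to a labeling of $p(d+1)$ elements in which all classes have size $d+1$. So there are at most $(p(d+1))!/((d+1)!)^p$ of them. Comparing our two estimates for the expected number of good labelings yields

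$$\frac{p^M}{\pi^N}\le\frac{(p(d+1))!}{((d+1)!)^p}\;2^{2^n}\gamma^{p-d}.$$

The numbers $n$, $d$ and $\gamma$ do not depend on $p$. Take $p$th roots, divide by $p^{d+1}$, and let $p\to\infty$. By Stirling's formula,

$$\pi^{-(d+1)}\le\frac{(d+1)^{d+1}}{e^{d+1}(d+1)!}\,\gamma,$$

that is, $\gamma\ge\beta_d$. □

For larger samples we use a different argument. Its first step is a rescaling in the spirit of Tyler (1987) and Cohen et al. (2015).

**Theorem 2** *Let $G_1,\dots,G_n$ be outward fields on $B$ and let $\mu\in\Delta$. There is $z\in B$ such that, for every $k\ge1$,*

$$\Pr\big(0\notin\operatorname{conv}\{G_i(z)\mid i\in I(\mu,k)\}\big)\le2k\,e^{-k/(40d)}.$$

*Proof* *Step 1: Choice of the point.* For $\varepsilon>0$ and $(z,w)\in B\times[0,1]^n$, put

$$X_i:=w_iG_i(z),\qquad S:=\sum_i\mu_iX_iX_i^\top,\qquad\rho_i:=G_i(z)^\top(S+\varepsilon\,\mathrm{Id})^{-1}G_i(z).$$

Let $P_B$ be the metric projection onto $B$. By Brouwer's theorem, there is $(z,w)$ with

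$$z=P_B\Big(z-\sum_i\mu_iX_i\Big),\qquad w_i=\Big(1+\frac{\rho_i}{2d}\Big)^{-1/2}\quad(i\in I_n).$$

The first equation gives $\langle\sum_i\mu_iX_i,z\rangle\le0$. All $w_i$ are positive and the fields are outward, so $z\notin\partial B$. Hence $\sum_i\mu_iX_i=0$. The second equation gives

$$X_i^\top(S+\varepsilon\,\mathrm{Id})^{-1}X_i=2d(1-w_i^2).$$

It follows that $X_iX_i^\top\preceq2d(S+\varepsilon\,\mathrm{Id})$ in the positive semidefinite order. Averaging over $i$, we also get $2d(1-\sum_i\mu_iw_i^2)=\operatorname{tr}(S(S+\varepsilon\,\mathrm{Id})^{-1})\le d$.

Letting $\varepsilon\to0$ along a sequence on which $(z,w)$ converges, we obtain a pair $(z,w)$ for which

$$\sum_i\mu_iX_i=0,\qquad X_iX_i^\top\preceq2dS\quad(i\in I_n),\qquad\sum_i\mu_iw_i^2\ge\frac12.\tag{6}$$

*Step 2: A positive dependence.* The asserted bound exceeds $1$ if $k<40d$. Assume $k\ge40d$, put $m:=\lfloor k/2\rfloor$, and use only the first $2m$ sampled indices.

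By (6), all $X_i$ lie in the range $L$ of $S$. Suppose first that $L\ne\{0\}$. Working in $L$, put $Y_l:=S^{-1/2}X_{i_l}$. These vectors are independent and centered, have identity covariance, and satisfy $\|Y_l\|^2\le2d$. Split $I_{2m}$ into two halves $Q_1,Q_2$ and define

$$\xi_r:=\sum_{l\in Q_r}Y_l,\qquad S_r:=\sum_{l\in Q_r}Y_lY_l^\top\qquad(r=1,2).$$

We use the following case of the matrix Chernoff inequality (Tropp 2012). Suppose that independent positive semidefinite matrices of order at most $d$ have norms at most $R$, and that their sum has mean $m\,\mathrm{Id}$. Then this sum is $\succeq(m/2)\,\mathrm{Id}$ except with probability at most $d\,e^{-m/(8R)}$. Thus $S_1,S_2\succeq(m/2)\,\mathrm{Id}$ except with probability at most $2d\,e^{-m/(16d)}$.

On this event, let each half correct the sum of the other by setting

$$\lambda_l:=1-\langle S_r^{-1}Y_l,\xi_{3-r}\rangle\qquad(l\in Q_r).$$

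Then $\sum_{l\in Q_r}\lambda_lY_l=\xi_r-\xi_{3-r}$. Adding these two identities and applying $S^{1/2}$ gives

$$\sum_{l=1}^{2m}\lambda_lw_{i_l}G_{i_l}(z)=0.\tag{7}$$

Fix $l\in Q_r$ and condition on an outcome of the half $Q_r$ for which $S_r\succeq(m/2)\,\mathrm{Id}$. Then $\|S_r^{-1}Y_l\|^2\le8d/m^2$. So $\langle S_r^{-1}Y_l,\xi_{3-r}\rangle$ is a sum of independent centered variables, each bounded in absolute value by $4d/m$, with total variance at most $8d/m$. By Bernstein's inequality, it is at least $1$ with probability at most

$$\exp\Big(-\frac1{2\,(8d/m+4d/(3m))}\Big)=e^{-3m/(56d)}.$$

If $L=\{0\}$, then (7) holds with all $\lambda_l=1$.

Finally, by (6), the probability that all $w_{i_l}$ vanish is at most $2^{-2m}$. Therefore (7) is a nontrivial nonnegative dependence, except with probability at most

$$2^{-2m}+2d\,e^{-m/(16d)}+2m\,e^{-3m/(56d)}\le(1+2d+2m)\,e^{-3m/(56d)}\le2k\,e^{-k/(40d)}.$$

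The last inequality uses $m\ge39k/80$. □

## 5 Common solutions of equilibrium subproblems

We can now state our main result.

**Theorem 3** *Consider a convex vector equilibrium problem in $\mathbb R^d$ with $n$ criteria. For every $\mu\in\Delta$ the following assertions hold:*

1° *There is $x\in D$ such that $\Pr\big(x\in\text{w-eq}(D\mid f_{I(\mu,d+1)})\big)\ge\beta_d$.*

2° *There is $x'\in D$ such that $\Pr\big(x'\in\text{w-eq}(D\mid f_{I(\mu,k)})\big)\ge1-2k\,e^{-k/(40d)}$ for all $k\ge1$.*

*In particular, if $n\ge d+1$, then some point is a weak solution of at least $\beta_d\binom n{d+1}$ subproblems with $d+1$ criteria. Likewise, some point is a weak solution of at least $(1-2k\,e^{-k/(40d)})\binom nk$ subproblems with $k$ criteria, for every $k\le n$.*

*Proof* Take the fields given by Lemma 2. Assertion 1° follows from Theorem 1 applied to $\Phi(z,\lambda):=\sum_i\lambda_iG_i(z)$, and 2° follows from Theorem 2.

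For the last assertions, let $\mu$ be uniform. Complete $I(\mu,k)$ to a set of $k$ elements by adding new indices uniformly at random. The resulting set is uniformly distributed among the $k$-element subsets of $I_n$. By (2), no weak solution is lost in this completion. □

We next examine the sharpness of these bounds. Let $u(d,k)$ be the probability that $k$ independent uniform draws from $d+1$ classes meet every class. The following construction is modeled on the stretched point sets of Bukh et al. (2010).

**Theorem 4** *For all $d,n\ge1$ there are $n$ convex piecewise linear criteria on $[0,1]^d$ such that, for every $k\le n$, each point is a weak solution of a proportion at most $u(d,k)+k(k+d)/n$ of the minimization subproblems with $k$ criteria. Consequently, $c(d,k)\le u(d,k)$.*

*Proof* Put $\theta_i:=(i-\tfrac12)/n$, $R:=4dn$ and

$$\varphi_i(y):=\max\Big\{\sum_{l=1}^d(\theta_i-y_l),\ \max_{1\le j\le d}R^{d+1-j}(y_j-\theta_i)\Big\}.$$

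Fix $x\in[0,1]^d$. Assign the index $i$ to class $j$ if $j$ is the first coordinate with $x_j>\theta_i$, and to class $0$ if there is no such coordinate. Call $i$ exceptional if $|x_j-\theta_i|<1/(2n)$ for some $j$. At most $d$ indices are exceptional.

Let $i$ be nonexceptional. If its class is $j\ge1$, then the $j$th term of the inner maximum is at least $2dR^{d-j}$ at $x$ and strictly exceeds all other terms. If its class is $0$, then the sum is the only positive term. Thus $\varphi_i$ is affine near $x$. Its gradient is a positive multiple of $e_j$ in the first case and equals $-(1,\dots,1)$ in the second.

Suppose that $I$ contains no exceptional index and misses some class. Let $J$ be the set of nonzero classes met by $I$, so that $x_j>0$ for $j\in J$. If $I$ misses class $0$, put $v:=-\sum_{j\in J}e_j$. Otherwise all coordinates of $x$ are less than $1$, some class $l\ge1$ is missed, and we put $v:=d\,e_l-\sum_{j\in J}e_j$. In both cases $v$ is a feasible direction along which all $\varphi_i$ with $i\in I$ decrease strictly. Hence $x$ is not a weak solution for $I$.

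A uniformly chosen $k$-element set contains an exceptional index with probability at most $kd/n$. Replacing this set by $k$ independent draws changes any probability by at most $k^2/n$.

It remains to check that independent draws are most likely to meet all classes when the classes are equally probable. Suppose that $s\ge1$ draws fall into two given classes whose relative probabilities are $q$ and $1-q$. Both classes are met with probability $1-q^s-(1-q)^s$, which is largest for $q=1/2$. So averaging two class probabilities never decreases the probability of meeting all classes. Among the maximizing distributions, one of least Euclidean norm must therefore be uniform. □

**Corollary 1** *We have $c(d,k)=0$ for $k\le d$, and the inequalities (1) hold. As $d\to\infty$, the least $k$ with $c(d,k)\ge1/2$ lies between $(1-o(1))\,d\ln d$ and $(40+o(1))\,d\ln d$.*

*Proof* Apply Theorems 3 and 4. We have $u(d,k)=0$ for $k\le d$ and $u(d,d+1)=(d+1)!/(d+1)^{d+1}$. By the classical coupon collector theorem, $u(d,k)\to0$ if $k\le(1-\varepsilon)d\ln d$ with $\varepsilon>0$ fixed. □

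By the greedy argument of Alon et al. (1992), a list of points whose length does not depend on $n$ serves all large subproblems at once.

**Corollary 2** *For every convex vector equilibrium problem in $\mathbb R^d$ with $n$ criteria and every $\varepsilon\in\,]0,1]$, there is a set of at most $(\pi/\varepsilon)^{d+1}$ points which contains a weak solution of each subproblem with at least $\varepsilon n$ criteria.*

*Proof* We choose the points successively. Call a tuple in $I_n^{d+1}$ covered if some chosen point is a weak solution of the subproblem formed by its entries. Suppose that $|I|\ge\varepsilon n$ and that no chosen point belongs to $\text{w-eq}(D\mid f_I)$. By (2), no tuple in $I^{d+1}$ is covered. Theorem 3 (1°), with $\mu$ uniform on $I$, gives a new point covering at least $\beta_d(\varepsilon n)^{d+1}$ of these tuples. The process therefore stops after at most $\varepsilon^{-(d+1)}/\beta_d\le(\pi/\varepsilon)^{d+1}$ steps. □

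We conclude with the consequences for the geometric problems discussed in Sect. 1.

**Corollary 3** *Let $n\ge d+1$. The following assertions hold:*

1° *For every continuous map $g:\Delta\to\mathbb R^d$, some point belongs to the images of at least $\beta_d\binom n{d+1}$ faces of dimension $d$.*

2° *For any $q_1,\dots,q_n\in\mathbb R^d$, some point belongs to $\operatorname{conv}\{q_i\mid i\in I\}$ for at least $\beta_d\binom n{d+1}$ sets $I$ of size $d+1$.*

3° *For any $q_1,\dots,q_n\in\mathbb R^d$, some point belongs to $\operatorname{conv}\{q_i\mid i\in I\}$ for at least $(1-2k\,e^{-k/(40d)})\binom nk$ sets $I$ of size $k$, for every $k\le n$.*

*Proof* On a sufficiently large ball, apply Theorem 1 to $\Phi(z,\lambda):=z-g(\lambda)$ and Theorem 2 to $G_i(z):=z-q_i$. Pass to subsets as in the proof of Theorem 3. This gives 1° and 3°. Assertion 2° is the case of an affine map $g$. □

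*Remark 1* The constant $\beta_d$ exceeds Gromov's constant $2d/((d+1)!\,(d+1))$ for every $d\ge4$. In view of Theorem 4 and the upper bound of Bukh et al. (2010), the optimal constants for equilibrium problems, for continuous maps and for point sets all lie between $\pi^{-(d+1)}$ and $e^{-(1+o(1))d}$. Whether the factor $(e/\pi)^{d+1}$ in $\beta_d$ can be removed is left open.
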